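# The Exact Asymptotic Speed of Asynchronous Nonsmooth Convex Optimization in Ergodic Heterogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how quickly a fixed network of nodes, updating asynchronously at unequal rates, can minimize an average of private $L$-Lipschitz convex functions with a minimizer of norm at most $R$. Complexity is measured in the worst case over the dimension, with no bound on smoothness. For every stationary ergodic update process whose communication lag has a finite moment of order greater than two, the minimax time to reach accuracy $\varepsilon$ is almost surely $(1+o(1))(LR/\varepsilon)^2/V$ as $\varepsilon\to0$. The speed $V$ is given by a last-passage percolation formula. Poisson clocks with push-only broadcasts on any strongly connected digraph are a special case. A single algorithm attains the constant without clocks and without knowing the rates or the graph, although the lower bound holds even when all update times are known in advance. For Poisson rates that switch periodically, we show that the optimal speed has a threshold where the switching period crosses the square root of the running time. The same algorithm is optimal on both sides.

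## I. INTRODUCTION

We study a network of $N\ge2$ nodes that cooperate to solve

$$\text{minimize}\quad f(x)=\frac1N\sum_{i=1}^N f_i(x)\qquad\text{subject to}\quad x\in\mathcal X, \tag{1}$$

where only node $i$ can query the convex, Lipschitz function $f_i$. The nodes work at different and irregular speeds, and they broadcast their results without waiting for replies.

Rabbat and Tsianos [1] showed that natural step sizes are biased in this setting. For Poisson updates and smooth objectives, they removed the bias by weighting each gradient with the elapsed time on a global clock, and obtained convergence in expectation. They left almost sure guarantees, general ergodic updates and time-varying rates to future work.

The reason to accept asynchrony is to run faster than the slowest node. We ask how much faster a given system can run, and whether its nodes must know anything about their timing to reach that speed.

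### A. Related Work

The bias of asynchronous push-sum methods is quantified in [2] and removed by counters in [3]. These works do not identify an optimal rate. For synchronous networks, order-optimal nonsmooth methods are given in [4], [5], and communication lower bounds in [6]. Prescribed periodic communication at several time scales is treated in [7].

Three lines of work are closest to ours.

- Woodworth et al. [8] describe a parallel system by the dependency graph of its queries, as we do, and prove lower bounds in terms of its depth and size. All their queries access the same objective, so there is no need to balance the contributions of different nodes.
- Tyurin and Richtárik [9] and Tyurin [10], [11] find optimal times for stochastic optimization with unequal or time-varying speeds, up to constant or logarithmic factors. For different smooth objectives and fixed speeds, their bounds involve the largest and the mean computation time.
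- Mohri et al. [12] consider a serial machine on which querying $f_i$ costs $\tau_i$. They attain cost $(N^{-1}\sum_i\sqrt{\tau_i})^2(LR/\varepsilon)^2$ by importance sampling, and give a partly matching lower bound when $N\ge(LR/\varepsilon)^2$.

For one machine and $k$ queries, the exact minimax error is $LR/\sqrt{k+1}$ [13]. We are not aware of a corresponding formula in the literature for Poisson or ergodic networks, even up to factors independent of the network.

Several ingredients below are borrowed. The algorithm combines incremental subgradient steps [14], the updates of consensus ADMM [15], multiplicative weights [16], and Nakamoto's rule of extending the heaviest known chain [17]. The lower bound uses maxima of affine functions and random rotations as in [8], [18]. Its slopes are built from an orthonormal representation, in the spirit of Lovász [19], of the causal order.

### B. Contribution

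All results concern the dimension-free Lipschitz class and update times that do not depend on the queries.

1. For a fixed ergodic system satisfying a moment condition, we find the minimax time as $\varepsilon\to0$, including its constant, almost surely (Theorem 1).
2. One deterministic, push-only algorithm attains this constant in all such systems. Each node knows $N$, its own index, $\mathcal X$, $L$, $R$ and $\varepsilon$, and messages contain $O(Nd)$ numbers. To leading order, nothing is gained from a clock, from knowing the rates, or from knowing the future.
3. For periodically switching Poisson rates, we find the optimal speed on both sides of a square-root threshold (Theorem 2). Below the threshold, a temporarily slow node can make up its work later. Above it, no algorithm can use such compensation.

These results follow from upper and lower bounds that hold for every individual schedule (Theorem 3).

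## II. MODEL AND PROBLEM SETUP

### A. Notation

Norms are Euclidean, and $\Pi$ is the projection onto $\mathcal X$. The probability simplex in $\mathbb R^N$ is $\mathcal U$. An *interval of updates* is a set of consecutive integers, such as $[1,k]=\{1,\dots,k\}$.

### B. Objective Functions

**Assumption 1:** The set $\mathcal X\subseteq\mathbb R^d$ is closed, convex and contains $0$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz. Problem (1) has a minimizer $x^*$ with $\|x^*\|\le R$.

Given a point of $\mathcal X$, the oracle of node $i$ returns the value and a subgradient of $f_i$.

### C. Network Topology and Schedules

Update $k=1,2,\dots$ consists of one oracle call. It is completed by node $n_k$ at time $t_k$, where $t_1\le t_2\le\cdots$. We write $j\prec k$ if the result of update $j$ is available when the query point of update $k$ is chosen.

A *schedule* consists of these nodes, these times and a transitive relation $\prec$. We require that $j\prec k$ implies $j<k$, and that $j\prec k$ whenever $j<k$ and $n_j=n_k$. The schedule does not depend on the objectives or on the query points.

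Our main example is the *broadcast model* of [1]. The nodes form a strongly connected digraph, and at each of its updates a node sends a message to its out-neighbours. Write $j\leadsto k$ if $j=k$, or if an increasing sequence of updates leads from $j$ to $k$, each at the same node as the previous one or at an out-neighbour of it. We consider two oracles.

- With an *instant oracle*, $j\prec k$ if and only if $j<k$ and $j\leadsto k$.
- With a *busy oracle*, the computation occupies the whole time since the node's previous update $k^-$. Then $j\prec k$ if and only if $j\leadsto k^-$.

### D. Asynchronous Time Model

The *lag* $D_k$ is the least $D\ge1$ such that $j\prec k$ for all $j\le k-D$. Let $\Delta_k=\max_{l\le k}D_l$.

**Assumption 2:** The schedule is the restriction to $k\ge1$ of a random schedule indexed by $\mathbb Z$ for which the sequence $(n_k,\ t_k-t_{k-1},\ \{k-j:j\prec k\})$ is stationary and ergodic. Moreover, $\Pr(n_0=i)>0$ for every $i$, $0<E[t_1-t_0]<\infty$, and $E[D_0^q]<\infty$ for some $q>2$.

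This assumption permits correlated speeds, delays, lost messages and changing graphs.

It holds in the broadcast model with independent Poisson clocks of rates $\lambda_i>0$, for either oracle. Indeed, the labels $n_k$ and the waiting times are then i.i.d. Fix a closed walk through all nodes. If consecutive updates strictly between $j$ and $k$ traverse this walk twice, then $j\prec k$. Hence $D_k$ has an exponential tail. The same tail bound holds for time-varying rates that stay between positive constants.

### E. Performance Measure

Fix a schedule. An algorithm chooses query $l$ as a measurable function of shared random bits and the answers at updates $j\prec l$. After $k$ updates it outputs a point $\hat x\in\mathcal X$, which may depend on all $k$ answers. The algorithm may be designed with full knowledge of the schedule.

Let $\varepsilon^*(k)$ be the minimax value of $E[f(\hat x)]-f(x^*)$ under Assumption 1, taking the supremum over $d$ and $\mathcal X$. The *minimax time* $T^*(\varepsilon)$ is $t_k$ for the first $k$ with $\varepsilon^*(k)\le\varepsilon$.

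## III. ALGORITHM DESCRIPTION

We describe the *heaviest-chain* (HC) method for $L=R=1$ and $0<\varepsilon\le1$. In general, apply it to $f_i(Rx)/(LR)$ on $\mathcal X/R$ with accuracy $\varepsilon/(LR)$. The parameters are

$$\delta=\frac1{2+\ln(1/\varepsilon)},\qquad \eta=\frac{N\varepsilon}{1+2\delta},\qquad s=\frac\delta N,$$

$$M=\lceil\delta^{-2}\ln N\rceil,\qquad b=\frac sM,\qquad K=\Big\lceil\frac1{\eta s}\Big\rceil,\qquad P_\varepsilon=NMK\le\frac{6N\ln N}{\delta^3\varepsilon}. \tag{2}$$

The method has $K$ *rounds*. In each round the step sizes of every node must sum to $s$, and this quota is divided into $M$ *blocks* of size $b$.

Nodes exchange *tokens*. A token contains:

- an iterate $x$, an anchor $z$, and the sum of the anchors of completed rounds;
- for each node $i$, vectors $p_i$ and $r_i$ and the used quota $H_i\in[0,s]$;
- a *rank* $(\ell,o,w)$, compared lexicographically.

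Here $\ell$ counts completed blocks, $o$ is the node that completed the latest block, and $w$ is the sum of the squared step sizes. Every entry of the initial token is zero. A token determines a vector $u\in\mathcal U$ by

$$u_i=\frac{\omega_i}{\sum_j\omega_j},\qquad \omega_i=(1-\delta)^{\lfloor H_i/b\rfloor}\,\mathbf 1\{H_i<s\}. \tag{3}$$

At update $k$, node $i=n_k$ reads a token of highest rank among the initial token and those produced at updates $j\prec k$. Ties are broken by any rule that ignores the vectors in the tokens. In the broadcast model, a node simply keeps the best token it has seen and sends it at each update.

If the token is final (as defined below) or has $H_i=s$, the node reproduces it unchanged. Otherwise it takes the *step*

$$h=\min\{\eta u_i,\ b(\lfloor H_i/b\rfloor+1)-H_i\}, \tag{4a}$$

$$y=\Pi\Big(\frac{x+h(p_i+z)}{1+h}\Big),\qquad g\in\partial f_i(y), \tag{4b}$$

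$$x\leftarrow y-hg,\quad r_i\leftarrow r_i+h(y-z),\quad H_i\leftarrow H_i+h,\quad w\leftarrow w+h^2. \tag{4c}$$

If $H_i$ is now a multiple of $b$, a block is complete, and the node sets $\ell\leftarrow\ell+1$ and $o\leftarrow i$.

If all $H_j$ now equal $s$, the round is complete. The node adds $z$ to the sum of anchors and then computes, in order,

$$v=z+\frac1\delta\sum_jr_j,\qquad p_j\leftarrow p_j-\frac{r_j}s\ \ \text{for all }j,\qquad z\leftarrow\Pi\Big(v-\frac1N\sum_jp_j\Big). \tag{5}$$

It then resets all $r_j$ and $H_j$ to zero.

After $K$ rounds the token is *final*, and its output $\hat z$ is the average of its $K$ anchors. Final tokens outrank all others, so they spread through the network. Let $T_{\rm HC}(\varepsilon)$ be the time at which the first final token is produced. This time depends on the schedule but not on the objectives.

## IV. CHALLENGES OF USING A HETEROGENEOUS SCHEDULE

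A *chain* is a set of updates totally ordered by $\prec$. For an interval of updates $J$ and $u\in\mathcal U$, define

$$W_u(J)=\max_{\text{chains }C\subseteq J}\ \sum_{j\in C}u_{n_j}^2,\qquad\qquad \kappa(J)=\min_{u\in\mathcal U}W_u(J). \tag{6}$$

Thus $W_u$ is a last-passage value in the causal order. We call $\kappa(J)$ the *capacity* of $J$.

To interpret it, suppose that $J$ is itself a chain with $m_i$ updates at node $i$. Then $\kappa(J)=(\sum_i1/m_i)^{-1}$. The quantity $LR/(N\sqrt{\kappa(J)})$ is the usual error bound of an importance-weighted subgradient method that samples the nodes independently in these proportions.

There are three difficulties in obtaining this error from an actual schedule.

First, long chains favour fast nodes, while an unbiased solution needs every node. The best compromise depends on update times that have not yet occurred. Rule (3) finds it online by discounting the nodes that are ahead.

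Second, the nodes along a chain are not sampled independently. The vectors $p_i$ correct for their order without a loss in the leading constant.

Third, capacity cannot always be pooled over time. Suppose that $N=2$, and that $m$ updates of node 1 all precede $m$ updates of node 2. The whole interval has capacity $m/2$, but each half has capacity zero, and node 1 never responds to node 2. To capture this effect, we define

$$S_P(k)=\min\Big\{\sum_p\kappa(J_p):\ \{J_p\}\text{ partitions }[1,k]\text{ into at most }P\text{ intervals}\Big\}. \tag{7}$$

## V. CONVERGENCE RESULTS

**Theorem 1:** Let Assumptions 1 and 2 hold. The limit

$$\mu(u)=\lim_{k\to\infty}\frac{W_u([1,k])}{t_k}$$

exists almost surely and is deterministic, and the *speed*

$$V=N^2\min_{u\in\mathcal U}\mu(u) \tag{8}$$

is positive and finite. Almost surely, as $\varepsilon\to0$,

$$T^*(\varepsilon)\ \sim\ T_{\rm HC}(\varepsilon)\ \sim\ \frac1V\Big(\frac{LR}{\varepsilon}\Big)^2 .$$

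To leading order, the network is therefore equivalent to one machine that evaluates $V$ subgradients of the whole objective $f$ per unit time.

The next result concerns rates that vary too slowly to be covered by a fixed ergodic model.

**Theorem 2:** Let Assumption 1 hold, and consider the broadcast model on a fixed strongly connected digraph, with either oracle. Fix positive rate vectors $\lambda^1,\dots,\lambda^m$, and let $\mu_r$ be the function $\mu$ of Theorem 1 for Poisson clocks with rates $\lambda^r$. Suppose that the rates cycle through these vectors, holding each for time $\tau=(LR/\varepsilon)^\gamma$. As $\varepsilon\to0$, both $(\varepsilon/LR)^2T^*(\varepsilon)$ and $(\varepsilon/LR)^2T_{\rm HC}(\varepsilon)$ converge in probability to $1/V_\gamma$, where

$$V_\gamma=\begin{cases}\displaystyle N^2\min_{u\in\mathcal U}\frac1m\sum_{r=1}^m\mu_r(u)&\text{if }0<\gamma<1,\\[2ex]\displaystyle \frac{N^2}m\sum_{r=1}^m\min_{u\in\mathcal U}\mu_r(u)&\text{if }1<\gamma<2.\end{cases}$$

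The running time has order $\varepsilon^{-2}$, so the minimum and the average exchange places when $\tau$ crosses its square root.

Both theorems follow from bounds that need no probabilistic assumption.

**Theorem 3:** Let Assumption 1 hold, and fix any schedule and any $k\ge1$.

(a) For every $P\ge1$,

$$\varepsilon^*(k)\ \ge\ \frac{LR}{N\big(\sqrt{S_P(k)+1}+P-1\big)}. \tag{9}$$

(b) Let $0<\varepsilon\le LR$, and let $\delta$ and $P_\varepsilon$ be the parameters (2) for the rescaled accuracy. Every final token satisfies $f(\hat z)-f(x^*)\le\varepsilon$. A final token is produced before update $k$ whenever

$$S_{P_\varepsilon}(k)\ >\ (1+2\delta)^4\Big(\frac{LR}{N\varepsilon}\Big)^2+2P_\varepsilon\Delta_k. \tag{10}$$

The proofs are in the Appendix.

We remark that the hard instances in (a) have Lipschitz gradients and a bounded constraint set, so they satisfy the assumptions of [1]. Their smoothness constant and dimension are not bounded in advance. If either is held fixed, faster rates are possible, and we make no optimality claim for those classes.

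## VI. EXAMPLES

We evaluate the speed in several broadcast networks. In the first four examples the clocks are Poisson.

**Complete graph, instant oracle.** All updates form one chain. Hence $\mu(u)=\sum_i\lambda_iu_i^2$ and $V=N^2/\sum_i\lambda_i^{-1}$.

Now let the nodes take turns as a straggler of rate $\beta<1$, while the others have rate 1. Theorem 2 gives

$$V_\gamma=N-1+\beta\quad(\gamma<1),\qquad\qquad V_\gamma=\frac{N^2}{N-1+1/\beta}\quad(\gamma>1).$$

A straggler that moves quickly costs only its own missing updates. One that moves slowly costs as much as a permanent straggler. The ratio of the two speeds is unbounded as $\beta\to0$.

**Star, instant oracle.** Take the star topology used in [1], with hub 1 and links in both directions. An update of the hub is comparable with every other update. Between two hub updates, a chain can use only one leaf. If $G_i$ is the number of updates of leaf $i$ in such a gap, then

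$$\mu(u)=\lambda_1\Big(u_1^2+E\max_{i\ge2}u_i^2G_i\Big).$$

**Regular digraphs, instant oracle.** If all rates are 1 and all in-degrees and out-degrees equal $r$, then

$$r+1\le V\le e(r+1),$$

whatever the diameter or spectral gap.

For the lower bound, follow the chain that always moves to the next update among the current node and its out-neighbours. It gains $r+1$ updates per unit time, and its nodes form an irreducible, doubly stochastic Markov chain. Hence $\mu(u)\ge(r+1)\|u\|^2/N\ge(r+1)/N^2$.

For the upper bound, take $u$ uniform, so that $N^2\mu(u)$ is the growth rate of the longest chain. The expected number of sequences of $n$ updates before time $T$, each at the previous node or an out-neighbour of it, is $N(r+1)^{n-1}T^n/n!$. This tends to zero when $n/T$ tends to a limit above $e(r+1)$. On undirected graphs, this growth rate is the ballistic deposition rate studied in [20].

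**Complete graph, busy oracle.** Let all rates be 1. By symmetry and convexity, the uniform $u$ minimizes $\mu$. Since $j\prec k$ exactly when $j\le k^-$, a longest chain is obtained by always moving to the earliest successor. The earliest successor of $j$ is the first repetition of a label in $n_j,n_{j+1},\dots$. This is the birthday problem, and it gives

$$V=N\Big/\sum_{n=0}^{N-1}\prod_{l=1}^n\Big(1-\frac lN\Big),$$

which is asymptotic to $\sqrt{2N/\pi}$ for large $N$.

**Periodic updates, busy oracle.** Let node $i$ update every $\tau_i$ time units, on any strongly connected digraph. The computations in a chain do not overlap in time, and the updates of a single node form a chain. An interval $J$ of duration $t$ therefore has $W_u(J)=t\max_i(u_i^2/\tau_i)+O(1)$, uniformly in $u$. It follows that $\kappa(J)=t/(\sum_i\sqrt{\tau_i})^2+O(1)$. The lag is bounded, so Theorem 3 directly gives

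$$T^*(\varepsilon)\sim T_{\rm HC}(\varepsilon)\sim\Big(\frac1N\sum_i\sqrt{\tau_i}\Big)^2\Big(\frac{LR}\varepsilon\Big)^2.$$

This equals the serial cost attained in [12], so with deterministic computation times parallelism gains nothing to leading order. In particular, unit computation times give speed 1. By the previous example, exponential times with the same mean give a speed of order $\sqrt N$ on the complete graph.

## VII. CONCLUSIONS

For dimension-free Lipschitz convex optimization in a fixed system satisfying Assumption 2, the optimal speed is the last-passage constant (8). It is attained without a clock or any knowledge of the update process. For periodically switching Poisson rates, slow periods can be compensated when they are polynomially shorter than the square root of the running time, and not when they are polynomially longer.

The critical case $\gamma=1$ remains open. The lower-order terms in (10) grow with $N$ and with the lag, and we do not claim that they are optimal. It would also be useful to attain the same speed with $O(d)$ storage per node.

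## APPENDIX

Throughout, $L=R=1$ and $F=\sum_if_i=Nf$.

### A. Proof of Theorem 3(a)

Fix a partition $J_1,\dots,J_P$ of $[1,k]$ into intervals, listed in order, and put $S=\sum_p\kappa(J_p)$. It suffices to prove (9) with $S$ in place of $S_P(k)$. Let $u^p$ attain $\kappa(J_p)$. For $j\in J_p$, write $p(j)=p$ and $c_j=u^p_{n_j}$.

*Step 1: the slopes.* Let $a_j$ be the largest value of $\sum_{l\in C}c_l^2$ over chains $C\subseteq\{l:l\prec j\}$, including the empty chain. Then

$$a_j+c_j^2\le a_l\ \text{ whenever }j\prec l,\qquad\qquad a_j+c_j^2\le S. \tag{11}$$

The second inequality holds because the part of a chain inside $J_p$ has weight at most $\kappa(J_p)$.

Work in $L^2(0,S+1)\oplus\mathbb R^{P-1}$, and let $\psi_2,\dots,\psi_P$ be an orthonormal basis of the second summand. Put $\sigma=(S+1)^{1/4}$ and $\theta=(1+(P-1)/\sigma^2)^{-1/2}$. Define

$$\phi_j=c_j^{-1}\mathbf 1_{(a_j,\,a_j+c_j^2)},\qquad \phi_*=\mathbf 1_{(S,\,S+1)},\qquad \pi_{i,p}=\frac1\sigma\sum_{r=2}^p(u_i^{r-1}-u_i^r)\psi_r,$$

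with $\phi_j=0$ if $c_j=0$. Then set

$$g_j=\theta(\phi_j+\pi_{n_j,p(j)}),\qquad g_{*,i}=\theta(\phi_*+\pi_{i,P}),\qquad \xi=\mathbf 1_{(0,\,S+1)}+\sigma\sum_{r=2}^P\psi_r.$$

The *slopes of node $i$* are the $g_j$ with $n_j=i$, in increasing order of $j$, followed by $g_{*,i}$. They have four properties.

(i) Every slope has norm at most 1, by the choice of $\theta$.

(ii) Every slope $g$ of node $i$ has $\langle g,\xi\rangle\ge\theta u_i^1$. Indeed, $\langle\pi_{i,p},\xi\rangle=u_i^1-u_i^p$, $\langle\phi_j,\xi\rangle=c_j$, and $\langle\phi_*,\xi\rangle=1$.

(iii) If $g$ is a slope of node $n_j$ that comes after $g_j$, then $g-g_j$ is orthogonal to $\mathcal V_j=\operatorname{span}\{g_l:l\prec j\}$. Indeed, (11) shows that $\mathcal V_j\subseteq L^2(0,a_j)\oplus\operatorname{span}\{\psi_r:r\le p(j)\}$, whereas $g-g_j\in L^2(a_j,S+1)\oplus\operatorname{span}\{\psi_r:r>p(j)\}$.

(iv) Since each $u^r$ sums to 1, we have $\sum_ig_{*,i}=N\theta\phi_*$. This vector is orthogonal to $g_1,\dots,g_k$.

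*Step 2: the objectives.* Let $d_0$ be the dimension of the span of $\xi$ and all slopes. For $d>d_0$, let $U$ be a uniformly random linear isometry from this span into $\mathbb R^d$, and let $\mathcal X$ be the unit ball. For $\rho>0$, define

$$f_i^0(x)=\max\Big\{\max_{j\le k:\,n_j=i}\big(\langle Ug_j,x\rangle-j\rho\big),\ \ \langle Ug_{*,i},x\rangle-(k+1)\rho\Big\}.$$

Let $f_i$ be the convolution of $f_i^0$ with a smooth symmetric probability density supported in the ball of radius $\rho/8$. Then $f_i$ is convex and 1-Lipschitz, its gradient is Lipschitz, and $f_i^0\le f_i\le f_i^0+\rho/8$. Evaluating at $-U\xi/\|\xi\|$ and using (ii) gives

$$\min_{\mathcal X}F\ \le\ -\frac\theta{\|\xi\|}\ =\ -\frac1{\sqrt{S+1}+P-1}. \tag{12}$$

*Step 3: an arbitrary algorithm.* Consider an auxiliary run in which update $j$ is answered after deleting from $f^0_{n_j}$ all pieces that come after piece $j$, and then convolving. By induction and transitivity, the query $y_j$ of this run depends only on the random bits and the restriction of $U$ to $\mathcal V_j$.

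Condition on these data, and let $g$ be as in (iii). Then $U(g-g_j)$ is uniformly distributed on a sphere of radius at most 2 in $(U\mathcal V_j)^\perp$, so

$$E\langle U(g-g_j),y_j\rangle^2\le\frac4{d-d_0}.$$

There are at most $k^2$ such pairs $(j,g)$. Hence all these inner products have absolute value at most $\rho/2$, except on an event of probability at most $\alpha=16k^2/(\rho^2(d-d_0))$.

Outside that event, piece $j$ exceeds each deleted piece by at least $\rho/2$ at $y_j$. It therefore dominates them throughout the ball of radius $\rho/4$ about $y_j$, and the deletion does not change the oracle's answer. By induction, the auxiliary run coincides with the true run.

By (iv) and the same conditioning argument, the auxiliary output $\hat x'$ satisfies $E\langle U\phi_*,\hat x'\rangle=0$. Keeping only the last piece of each $f_i^0$, we obtain for the true output

$$E[F(\hat x)]\ \ge\ N\theta\,E\langle U\phi_*,\hat x\rangle-N(k+1)\rho\ \ge\ -2N\alpha-N(k+1)\rho.$$

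Some value of $U$ satisfies this bound with the expectation taken only over the random bits. Subtract (12), divide by $N$, let $d\to\infty$, and then let $\rho\to0$. ∎

### B. Proof of Theorem 3(b)

Each token descends from the initial token through a sequence of steps, which we call its *history*. The first two lemmas hold for any order of the nodes in a history.

**Lemma 1:** The steps of one round satisfy $\sum h^2\le(1+2\delta)\eta s$.

*Proof:* An incomplete round can be extended to a complete one, so assume that the round is complete. Number its $NM$ blocks in order of completion. At the step that completes block $n$, let $\bar u_n$ be the value $u_i$ of the acting node, and let $Z_n=\sum_j\omega_j$, both taken before the step.

While node $i$ works on one block, $\omega_i$ is constant and $\sum_j\omega_j$ does not increase. Every step of block $n$ thus has $h\le\eta\bar u_n$, and so $\sum h^2\le\eta b\sum_n\bar u_n$.

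We have $Z_1=N$, $Z_{NM}=(1-\delta)^{M-1}$ and $Z_{n+1}\le Z_n(1-\delta\bar u_n)$. Take logarithms, and use $\bar u_{NM}=1$ and $-\ln(1-\delta)\le\delta+\delta^2$ for $\delta\le1/2$. This gives

$$\sum_n\bar u_n\le1+\frac{\ln N}\delta+(1+\delta)(M-1)\le(1+2\delta)M.$$

The claim follows because $bM=s$. ∎

**Lemma 2:** The history of a final token satisfies

$$F(\hat z)-F(x^*)\le\frac{1+2\delta+\sum h^2}{2Ks}.$$

*Proof:* The point $y$ in (4b) minimizes $\frac12\|y-x\|^2-h\langle p_i,y\rangle+\frac h2\|y-z\|^2$ over $\mathcal X$. Its optimality condition gives

$$h\langle y-z-p_i,\,y-x^*\rangle\le\tfrac12\|x-x^*\|^2-\tfrac12\|y-x^*\|^2.$$

Convexity and $\|g\|\le1$ give

$$h\big(f_i(y)-f_i(x^*)\big)\le\tfrac12\|y-x^*\|^2-\tfrac12\|y-hg-x^*\|^2+\tfrac12h^2.$$

Add these inequalities over the steps of one round, during which $z$ and the $p_i$ are fixed. Let $x$ and $x^+$ now denote the iterate at the start and end of the round. Let $r_i$ have its value just before the reset, and put $r=\sum_ir_i$ and $Q=\sum h\|y-z\|^2$. Writing $y-x^*=(y-z)+(z-x^*)$, we obtain

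$$\begin{aligned}\sum h\big(f_i(y)-f_i(x^*)\big)\le{}&\tfrac12\|x-x^*\|^2-\tfrac12\|x^+-x^*\|^2+\tfrac12\sum h^2-Q\\&+s\Big\langle\sum_ip_i,\,z-x^*\Big\rangle-\langle r,z-x^*\rangle+\sum_i\langle p_i,r_i\rangle.\end{aligned}\tag{13}$$

Let $v$ be the vector computed in (5) at the end of the previous round, with $v=0$ in the first round. Then $z=\Pi(v-N^{-1}\sum_ip_i)$. Let $v^+$ and $p_i^+$ be the values computed at the end of the current round. Fix vectors $q_i$ with $\|q_i\|\le1$. Since $Ns=\delta$, the projection inequality and (5) give

$$s\Big\langle\sum_ip_i,\,z-x^*\Big\rangle\le\frac\delta2\big(\|v-x^*\|^2-\|z-x^*\|^2\big),$$

$$-\langle r,z-x^*\rangle=\frac\delta2\big(\|z-x^*\|^2-\|v^+-x^*\|^2\big)+\frac{\|r\|^2}{2\delta},$$

$$\langle p_i-q_i,r_i\rangle=\frac s2\big(\|p_i-q_i\|^2-\|p_i^+-q_i\|^2\big)+\frac{\|r_i\|^2}{2s}.$$

By the Cauchy–Schwarz inequality, $\|r\|^2\le\delta Q$ and $\sum_i\|r_i\|^2\le sQ$. The remainder terms therefore sum to at most $Q$. With

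$$\mathcal E=\frac12\|x-x^*\|^2+\frac\delta2\|v-x^*\|^2+\frac s2\sum_i\|p_i-q_i\|^2,$$

inequality (13) becomes

$$\sum h\big(f_i(y)-f_i(x^*)\big)-\sum_i\langle q_i,r_i\rangle\le\mathcal E-\mathcal E^++\tfrac12\sum h^2.$$

Sum over the $K$ rounds. The initial value of $\mathcal E$ is at most $(1+2\delta)/2$. Let $\hat y_i$ be the $h$-weighted average of all query points of node $i$ in the history. The vectors $r_i$ of the $K$ rounds sum to $Ks(\hat y_i-\hat z)$. Choose $q_i$ so that $-\langle q_i,\hat y_i-\hat z\rangle=\|\hat y_i-\hat z\|$. Jensen's inequality gives

$$Ks\sum_i\big(f_i(\hat y_i)+\|\hat y_i-\hat z\|-f_i(x^*)\big)\le\tfrac12\Big(1+2\delta+\sum h^2\Big).$$

Finally, $f_i(\hat z)\le f_i(\hat y_i)+\|\hat y_i-\hat z\|$. ∎

Since $Ks\ge1/\eta$, the two lemmas give $F(\hat z)-F(x^*)\le(1+2\delta)\eta=N\varepsilon$. This is the accuracy claim, and it implies $T^*(\varepsilon)\le T_{\rm HC}(\varepsilon)$. Since $\eta Ks\le1+\eta s\le1+\delta$, Lemma 1 also shows that every token satisfies

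$$\frac w{\eta^2}\le\frac{(1+2\delta)^4}{(N\varepsilon)^2}. \tag{14}$$

**Lemma 3:** If update $k$ reads a nonfinal token with third rank entry $w$, then $S_{P_\varepsilon}(k)\le w/\eta^2+2P_\varepsilon\Delta_k$.

*Proof:* Steps never lower the rank, and a node's updates form a chain. A given node therefore raises the block counter to a given value at most once. Consequently, all tokens with the same pair $(\ell,o)$ descend from a single token without any further block being completed. They all have the same vector $u$.

Let the token read at $k$ have $n<P_\varepsilon$ completed blocks. Let $k_1<\dots<k_n$ be the updates at which its history completed them, and put $k_0=0$ and $k_{n+1}=k$. The intervals $J_\ell=[k_\ell+1,k_{\ell+1}]$, for $0\le\ell\le n$, partition $[1,k]$.

Fix $\ell$. Let $A$ be the token produced at $k_\ell$, or the initial token if $\ell=0$. Let $B$ be the token read at $k_{\ell+1}$. These two tokens have the same pair $(\ell,o)$ and the same vector $u$.

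Consider an update $j$ with $k_\ell+\Delta_k\le j\le k_{\ell+1}-\Delta_k$. Token $A$ is available at $j$, and the token produced at $j$ is available at $k_{\ell+1}$. So the tokens read and produced at $j$ both have rank between those of $A$ and $B$, and both have the pair $(\ell,o)$. In particular, update $j$ completes no block. It therefore increases $w$ by exactly $\eta^2u_{n_j}^2$, also when $u_{n_j}=0$.

Along a chain of such updates, each reads a token whose $w$ is at least that of the token produced by the previous one. The increments therefore add up to at most $w(B)-w(A)$. At most $2\Delta_k$ updates of $J_\ell$ lie outside the stated range, and each contributes at most 1 to (6). Hence

$$\kappa(J_\ell)\le W_u(J_\ell)\le\frac{w(B)-w(A)}{\eta^2}+2\Delta_k.$$

The differences $w(B)-w(A)$ come from disjoint parts of one history, so they sum to at most $w$. ∎

If no final token is produced before update $k$, then Lemma 3 and (14) contradict (10). This completes the proof. ∎

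### C. Proof of Theorem 1

For adjacent intervals, $W_u(J\cup J')\le W_u(J)+W_u(J')$, and $0\le W_u(J)\le|J|$. Kingman's theorem [21] states that a nonnegative, integrable, stationary ergodic subadditive process, divided by its length, converges almost surely to a constant. It applies to $W_u([1,k])$.

The convergence is uniform in $u$, because $|W_u(J)-W_{u'}(J)|\le2|J|\,\|u-u'\|_\infty$. By the ergodic theorem, $t_k/k\to\bar t:=E[t_1-t_0]$. Thus $\mu$ exists, and almost surely

$$\frac{\kappa([1,k])}k\to c:=\frac{V\bar t}{N^2}. \tag{15}$$

Clearly $c\le1$. Each node's updates form a chain and $\max_iu_i\ge1/N$, so $c\ge N^{-2}\min_i\Pr(n_0=i)>0$.

*Lower bound.* By (9) with $P=1$, the inequality $\varepsilon^*(k)\le\varepsilon$ requires $\kappa([1,k])+1\ge(N\varepsilon)^{-2}$. With (15), this gives $T^*(\varepsilon)\ge(1-o(1))/(V\varepsilon^2)$.

*Upper bound.* We first show that, almost surely,

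$$S_P(k)\ge(c-o(1))k\qquad\text{whenever }P=o(k). \tag{16}$$

Fix $\zeta\in(0,c)$. Call an index $a$ *good* if $\kappa([a,a+n-1])\ge(c-\zeta)n$ for all $n\ge m$. By (15) and stationarity, we can choose $m$ so that an index is good with probability at least $1-\zeta$. By the ergodic theorem, at most $(\zeta+o(1))k$ indices of $[1,k]$ are bad.

From each interval of a partition, delete the indices before its first good index, or all of them if none is good. Only bad indices are deleted. If $n$ indices remain, the interval has capacity at least $(c-\zeta)(n-m)$, because $\kappa$ is nonnegative and monotone under inclusion. Therefore

$$S_P(k)\ge(c-\zeta)\big((1-\zeta-o(1))k-Pm\big).$$

Letting $\zeta\to0$ along a sequence proves (16).

Now fix $\zeta>0$ and take $k=\lceil(1+\zeta)/(cN^2\varepsilon^2)\rceil$. By (2), $P_\varepsilon=O(\sqrt k\ln^3k)$. The moment condition and the Borel–Cantelli lemma give $\Delta_k=o(k^{1/q})$ almost surely, so $P_\varepsilon\Delta_k=o(k)$. Since $\delta\to0$, (16) implies (10) for all sufficiently small $\varepsilon$. Hence

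$$T^*(\varepsilon)\le T_{\rm HC}(\varepsilon)\le t_k=\frac{1+\zeta+o(1)}{V\varepsilon^2}.$$

As $\zeta$ is arbitrary, the theorem follows. ∎

### D. Proof of Theorem 2

Fix $C>0$, put $T=C\varepsilon^{-2}$, and let $k$ be the number of updates up to time $T$. We identify a time interval with the updates it contains. Let $r(t)$ be the index of the rate vector in force at time $t$. For a time interval $I$, define

$$\operatorname{err}(I)=\max_{u\in\mathcal U}\Big|W_u(I)-\int_I\mu_{r(t)}(u)\,dt\Big|.$$

We write $o_p(T)$ for a term that, divided by $T$, tends to zero in probability.

Put $a=\min(\gamma,1)/2$. Cut each period of constant rates into equal *cells* with length between $\varepsilon^{-a}$ and $2\varepsilon^{-a}$. For either oracle, the order among the updates of a cell depends only on the updates in that cell. The uniform convergence in Appendix C therefore applies to each cell. It also holds in mean, since $W_u$ is bounded by a Poisson count. Thus $E[\operatorname{err}(I)]=o(\varepsilon^{-a})$ uniformly over cells $I$, and the errors of the cells meeting $[0,T]$ sum to $o_p(T)$.

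With probability tending to one, each of these cells contains $O(\varepsilon^{-a})$ updates, and $\Delta_k=O(\ln T)$ by the tail bound of Section II-D. For adjacent intervals within $[0,T]$,

$$W_u(I)+W_u(I')-\Delta_k\le W_u(I\cup I')\le W_u(I)+W_u(I'),$$

because two chains can be joined after deleting the first $\Delta_k$ updates of the later interval.

Consider any partition of $[0,T]$ into at most $P_\varepsilon$ intervals $I_p$. Each $I_p$ consists of whole cells and at most two partial cells. Uniformly over all such partitions,

$$\sum_p\operatorname{err}(I_p)\le o_p(T)+O(T\varepsilon^a\ln T)+O(P_\varepsilon\varepsilon^{-a})=o_p(T).$$

It follows that, again uniformly,

$$\sum_p\kappa(I_p)=\sum_p\min_{u\in\mathcal U}\int_{I_p}\mu_{r(t)}(u)\,dt+o_p(T). \tag{17}$$

Suppose that $\gamma<1$. Each minimum in (17) equals $V_\gamma/N^2$ times the length of $I_p$, up to $O(\tau)$. Since $P_\varepsilon\tau=o(T)$, every such partition gives $V_\gamma T/N^2+o_p(T)$. This includes the partition with one part.

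Suppose that $1<\gamma<2$. Each minimum is at least $\int_{I_p}\min_u\mu_{r(t)}(u)\,dt$. Since $\tau=o(T)$, every such partition gives at least $V_\gamma T/N^2-o_p(T)$. The partition into periods of constant rates attains this value up to $o_p(T)$, and it has $O(\varepsilon^{\gamma-2})=o(1/\varepsilon)$ parts.

In both cases there is a $P=o(1/\varepsilon)$ such that

$$S_P(k)\le\frac{CV_\gamma}{N^2\varepsilon^2}+o_p(T),\qquad\qquad S_{P_\varepsilon}(k)\ge\frac{CV_\gamma}{N^2\varepsilon^2}-o_p(T).$$

If $CV_\gamma<1$, the first inequality and (9) give $\varepsilon^*(k)>\varepsilon$, and hence $T^*(\varepsilon)>T$, with probability tending to one. If $CV_\gamma>1$, the second inequality and $P_\varepsilon\Delta_k=o_p(T)$ give (10), and hence $T_{\rm HC}(\varepsilon)\le T$, with probability tending to one. Since $T^*\le T_{\rm HC}$, both limits follow. ∎
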